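# Approximate Extended Formulations over Hyperbolicity Cones: An Impossibility Result for Stable Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hyperbolic program optimizes a linear function over an affine slice of the cone of a hyperbolic polynomial. Linear programs with $d$ inequalities and semidefinite programs of order $d$ are hyperbolic programs of degree $d$, and some hyperbolicity cones have no semidefinite formulation of any size.

We prove an unconditional inapproximability result for this class. There are a constant $c>0$ and polynomial-time constructible $n$-vertex graphs such that, for large $n$, every hyperbolic extended formulation approximating the stable set polytope within a factor $n^c$ has degree at least $2^{n^c}$. The formulation may depend on the graph and may have any number of variables, and the guarantee is only required for 0/1 weights. The constant $c$ is small and is not optimized. The main tool is an invariance principle for hyperbolicity cones whose error depends polylogarithmically on the degree.

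## 1 Introduction

### 1.1 Context

Let $G$ be a graph on $n$ vertices, with stable set polytope $\mathrm{STAB}(G)$ and stability number $\alpha(G)$. Write $x(W)=\sum_{v\in W}x_v$, and put
$$Q(G):=\{x\in\mathbb R^n_+ \mid x(W)\le \alpha(G[W]) \text{ for all } W\subseteq V(G)\}.$$
Following the framework of Braun, Fiorini, Pokutta and Steurer [2012], a *$\rho$-approximate extended formulation* for $G$ over a convex cone $C$ consists of an affine subspace $L$ and a linear map $\pi$ with
$$\mathrm{STAB}(G)\subseteq \pi(C\cap L)\subseteq \rho\, Q(G).$$
The second inclusion is weaker than $\pi(C\cap L)\subseteq\rho\,\mathrm{STAB}(G)$.

Braun et al. ask, in their Question 20, what can be said about cones beyond the linear and semidefinite ones. They point out that the cones must be restricted in some way. Indeed, completely positive cones of polynomial order express every polynomially definable 0/1 polytope [Fiorini et al., 2015a].

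Hyperbolicity is a natural restriction. A homogeneous polynomial $p$ of degree $d$ on a finite-dimensional real space $V$ is *hyperbolic* in direction $e$ if $p(e)>0$ and $t\mapsto p(te-u)$ has only real roots for every $u\in V$. Its *hyperbolicity cone* $\Lambda$ consists of the $u$ for which these roots are nonnegative. We call $d$ the *degree* of $\Lambda$, and of any formulation over $\Lambda$. The product of coordinates gives the orthant, and the determinant gives the semidefinite cone. Degrees add under Cartesian products. The function $-\log p$ is a self-concordant barrier with parameter $d$, so interior point methods apply [Güler, 1997].

### 1.2 Previous Work

Building on Yannakakis [1991], Fiorini et al. [2015b] proved superpolynomial lower bounds for exact linear formulations of stable set polytopes. Braun et al. [2012, 2015] obtained polynomial inapproximability factors for the *universal* stable set problem, where one linear program serves all graphs. Braverman and Moitra [2013] raised the factor to $n^{1-\varepsilon}$. When the linear program may depend on the graph, polynomial size achieves a factor $O(\sqrt n)$, but no constant factor in general [Bazzi et al., 2019].

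Semidefinite lower bounds for explicit problems were proved by Lee et al. [2015] and strengthened by Kothari and Lin [2026]. Pelleriti and Pokutta [2026] used bounded independence to construct, for each fixed factor, graphs that require semidefinite formulations of size $2^{\Omega(n)}$. These proofs write semidefinite factors as squares of matrices, an operation that a general hyperbolicity cone does not offer. The results also cannot be transferred by exact simulation, since some hyperbolicity cones have no semidefinite lift [OpenAI, 2026]. We know of no inapproximability result for hyperbolic formulations of stable set in the literature, even for a constant factor.

### 1.3 Contribution

**Theorem 1.** *There are a constant $c>0$ and graphs $G_n$ on $n$ vertices, constructible in time polynomial in $n$, with the following property. For all sufficiently large $n$, every $n^c$-approximate extended formulation for $G_n$ over a hyperbolicity cone has degree at least $2^{n^c}$.*

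Thus the polyhedral impossibility result of Braun et al. holds, with a smaller exponent, for all of hyperbolic programming, even when the program is tailored to the graph. Section 4 deduces bounds of the same form for the universal problem, for approximating norms, and for formulations that also use arbitrary convex cones of small dimension.

The proof compares two random walks whose steps have the same low moments. The first walk has little entropy, and its endpoints define the feasible solutions. The second is fully random and ends far outside their convex hull. We show that a hyperbolicity cone of small degree cannot separate the two, provided that each step is small relative to the cone. The rest of the work is to make the steps small in an arbitrary formulation.

Several ingredients have earlier sources.

- The replacement method is due to Lindeberg [1922]. Invariance principles with polylogarithmic dependence on size are known for polytopes [Harsha et al., 2012] and for positive spectrahedra [Arunachalam and Yao, 2022].
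- Walks with steps of bounded independence appear in the pseudorandom generators of Kane [2011] and Chattopadhyay et al. [2019].
- Reducing a formulation to a low-degree one by a random embedding follows Sherstov [2011], Chan et al. [2016] and Lee et al. [2015].
- Our graphs are conflict graphs [Feige et al., 1996] of a zero-knowledge proof system in the tradition of Kilian et al. [1997] and Ishai and Weiss [2014].

### 1.4 Outline

Section 2 proves the invariance principle. Section 3 applies it to formulations given by low-degree polynomials, and then reduces the general case to that one. Section 4 gives consequences, and Section 5 lists open questions.

## 2 Carrying Lindeberg's Method to Hyperbolicity Cones

Let $\Lambda\subseteq V$ be the hyperbolicity cone of a polynomial $p$ of degree $d$, and let $\Lambda^\circ$ be its interior. For $y\in\Lambda^\circ$ and $u\in V$, let $\lambda_1(u;y)\ge\dots\ge\lambda_d(u;y)$ be the roots of $t\mapsto p(ty-u)$. We use three standard facts [Gårding, 1959; Renegar, 2006; Harvey and Lawson, 2013].

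**(H1)** The cone $\Lambda$ is convex, these roots are real, and $u\in\Lambda$ if and only if they are nonnegative. Consequently
$$\|u\|_y:=\max_i|\lambda_i(u;y)|=\min\{t\ge0\mid ty\pm u\in\Lambda\}$$
is a seminorm, and $y+u\in\Lambda^\circ$ whenever $\|u\|_y<1$. Moreover, $p$ does not vanish at any complex vector with real part in $\Lambda^\circ$.

**(H2)** $|\lambda_i(u;y)-\lambda_i(u';y)|\le\|u-u'\|_y$ for all $u,u'\in V$.

**(H3)** The sign of $\lambda_i(u;y)$ does not depend on $y\in\Lambda^\circ$.

Let $Y:\mathbb R^N\to V$ be given by an everywhere convergent power series, and let $\mathcal D\subset\mathbb R^N$ be a finite set of directions. For a word $\mathbf v=v_1\cdots v_b$ over $\mathcal D$, write $|\mathbf v|=b$ and $\partial_{\mathbf v}=\partial_{v_1}\cdots\partial_{v_b}$. Call a point $x$ *regular* if $Y(x)\in\Lambda^\circ$ and
$$Y(x)\pm\partial_{\mathbf v}Y(x)\in\Lambda\qquad\text{for every word }\mathbf v .$$

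**Lemma 2.** *Let $\xi_1,\dots,\xi_m$ and $\xi'_1,\dots,\xi'_m$ be two sequences of independent random vectors in $\mathcal D$, such that $\xi_h$ and $\xi'_h$ have the same moments up to order $j$ for every $h$. Let $\ell\ge1$ be an integer with $2^\ell\ge d|\mathcal D|$, and let $\delta>0$. Then*
$$\mathbb P\Big[Y\Big(\delta\sum_h\xi'_h\Big)\in\Lambda\Big]\ \ge\ \mathbb P\Big[\delta\sum_h\xi_h\text{ is regular}\Big]-C_j\,m\,(\delta\ell^3)^{j+1},$$
*where $C_j$ depends only on $j$.*

*Proof.* On the span of $\mathcal D$ define
$$\Phi(x):=\sum_{|\mathbf v|\ge1}\ \sum_{i=1}^d\Big(2^{-|\mathbf v|}\,\lambda_i\big(\partial_{\mathbf v}Y(x);Y(x)\big)\Big)^{2\ell}$$
if $Y(x)\in\Lambda^\circ$, and $\Phi(x):=\infty$ otherwise. At a regular point, $\Phi\le\sum_{b\ge1}d|\mathcal D|^b2^{-2\ell b}\le1$. We show that $\Phi$ is smooth, with small derivatives, wherever it is at most 2.

Fix $x$ with $\Phi(x)\le2$, and put $y=Y(x)$. Extend $\|\cdot\|_y$ to a seminorm on complex vectors by $\|u\|=\max_{|\zeta|=1}\|\mathrm{Re}\,\zeta u\|_y$. The numbers $a_{\mathbf v}=2^{-|\mathbf v|}\|\partial_{\mathbf v}Y(x)\|$, for $|\mathbf v|\ge1$, form a sequence whose $2\ell$-norm is at most 2.

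Consider a displacement $z=\sum_{v\in\mathcal D}\tau_vv$ with complex coefficients and $\tau:=\sum_v|\tau_v|\le1/10$. Write $\tau_{\mathbf w}$ for the product of the coefficients along a word $\mathbf w$. For every word $\mathbf v$, including the empty one, Taylor expansion gives
$$\Delta_{\mathbf v}:=2^{-|\mathbf v|}\|\partial_{\mathbf v}Y(x+z)-\partial_{\mathbf v}Y(x)\|\le\sum_{b\ge1}\frac{2^b}{b!}\sum_{|\mathbf w|=b}|\tau_{\mathbf w}|\,a_{\mathbf v\mathbf w}.$$
By Minkowski's inequality,
$$\|(\Delta_{\mathbf v})\|_{2\ell}\le2(e^{2\tau}-1)\le5\tau\le\tfrac12. \tag{1}$$
In particular $y':=Y(x+z)$ satisfies $\|y'-y\|\le5\tau\le1/2$.

*A bound for complex $z$.* For any complex vector $u'$, every root $t$ of $p(ty'-u')$ satisfies
$$|t|\le2\|u'\|. \tag{2}$$
Otherwise $y'-u'/t$ would be a zero of $p$ with real part in $\Lambda^\circ$. The sum of the $2\ell$-th powers of these roots is holomorphic in $(y',u')$, because the leading coefficient $p(y')$ does not vanish. By (1) and (2), the series defining $\Phi(x+z)$ converges absolutely, with partial sums bounded by
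$$d\cdot(2\cdot\tfrac52)^{2\ell}\le50^\ell. \tag{3}$$
Hence it is holomorphic for $\tau<1/10$. This radius does not depend on $x$, so the set $\{\Phi\le2\}$ is closed.

*A bound for real $z$.* Let $u,u'$ be real and put $t=\lambda_i(u';y')$. Then $\lambda_i(u'-ty';y')=0$, so $\lambda_i(u'-ty';y)=0$ by (H3). Now (H2) and (2) give
$$|\lambda_i(u;y)-t|=|\lambda_i(u-ty;y)|\le\|u-u'\|+2\|u'\|\,\|y-y'\|.$$
Apply this to $u=2^{-|\mathbf v|}\partial_{\mathbf v}Y(x)$ and $u'=2^{-|\mathbf v|}\partial_{\mathbf v}Y(x+z)$, and take the $2\ell$-norm over all pairs $(\mathbf v,i)$. Using (1),
$$\Phi(x+z)^{1/2\ell}\le2^{1/2\ell}+d^{1/2\ell}(5\tau+25\tau)\le2^{1/2\ell}+60\tau .$$
Therefore
$$\Phi(x+z)\le6\qquad\text{for real coefficients with }\tau\le1/(120\ell). \tag{4}$$

*Derivatives.* Fix $v\in\mathcal D$. Let $P$ be the Taylor polynomial of $\zeta\mapsto\Phi(x+\zeta v)$ of degree $D=\max(6\ell,j+1)$. By (3) and Cauchy's estimate, its error on $|\zeta|\le1/20$ is at most $50^\ell2^{-6\ell}\le1$. By (4), $|P|\le7$ on the real interval $|\zeta|\le1/(120\ell)$. Markov's inequality for derivatives of polynomials yields
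$$|\partial_v^b\Phi(x)|=|P^{(b)}(0)|\le7\,(120\ell D^2)^b=O_j(\ell^{3b})\qquad(b\le j+1).$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty]$. Then $\Theta=\chi\circ\Phi$ is smooth on the whole span of $\mathcal D$. By the chain rule, $|\partial_v^{j+1}\Theta|=O_j(\ell^{3(j+1)})$ everywhere, for each $v\in\mathcal D$.

*Replacement.* Take the two sequences independent of each other. In $\mathbb E\,\Theta(\delta\sum_h\xi_h)$, replace the $\xi_h$ by the $\xi'_h$ one at a time. At each step, expand $\Theta$ to order $j$ around the sum of the other terms. The two Taylor polynomials have equal expectations, and the remainders are $O_j((\delta\ell^3)^{j+1})$. Finally, $\Theta=1$ at regular points and $\Theta=0$ wherever $Y\notin\Lambda$. □

## 3 Approximate Hyperbolic Formulations

### 3.1 The Basics

We need a normalization that depends only on the degree. It plays the role of the rescaling of semidefinite factorizations by Briët et al. [2015].

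Every face of a hyperbolicity cone of degree $d$ is, within its span, a hyperbolicity cone of degree at most $d$ [Lourenço et al., 2024]. Passing to the smallest face containing $\Lambda\cap L$, we may therefore assume in any formulation that $L$ meets $\Lambda^\circ$.

**Lemma 3.** *Suppose that $L$ meets $\Lambda^\circ$, and let $(\beta_x)$ be a finite family in $\Lambda\cap L$. There are a point $e_0\in\Lambda^\circ\cap L$ and a positive semidefinite quadratic form $\|\cdot\|_2^2$ on $V$ such that $\|\beta_x\|_2\le d$ for all $x$, and $e_0+u\in\Lambda^\circ$ whenever $\|u\|_2<1$.*

*Proof.* Let $e_0$ maximize $p$ over the convex hull of the $\beta_x$ and one point of $\Lambda^\circ\cap L$. Then $e_0\in\Lambda^\circ$. Put $\|u\|_2^2=\sum_i\lambda_i(u;e_0)^2$. This is a quadratic form by Newton's identities, and $\|u\|_{e_0}\le\|u\|_2$.

The derivative of $\log p$ at $e_0$ in direction $u$ is $\sum_i\lambda_i(u;e_0)$. Maximality therefore gives $\sum_i\lambda_i(\beta_x;e_0)\le d$. The summands are nonnegative, so $\|\beta_x\|_2\le d$. □

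### 3.2 The Case of Low-Degree Lifts

Throughout, $k$ is a sufficiently large integer, and $o(1)$ refers to $k\to\infty$. A linear functional on polynomials is applied to vector-valued polynomials coordinate by coordinate.

**Theorem 4.** *For all sufficiently large $k$, there is a set $\mathcal Y\subseteq\{0,1\}^N$, with $k\le N\le k^{O(1)}$, that has the following properties.*

*(i) It contains all strings of weight at most $k$, and it is accepted by a nondeterministic circuit constructible in time $k^{O(1)}$.*

*(ii) Let $\Lambda$ have degree at most $2^k$, and let $B$ be a multilinear polynomial map of degree at most $k$ with $B(\mathcal Y)\subseteq\Lambda^\circ$. Then there are a nonempty set $A\subseteq[N]$ and a linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $k$ such that*
$$\tilde{\mathbb E}\,1=1,\qquad \tilde{\mathbb E}\,B\in\Lambda,\qquad \sum_{i\in A}\tilde{\mathbb E}\,y_i\ \ge\ \frac{k}{192}\,\max_{y\in\mathcal Y}y(A).$$

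*Proof.* Set
$$\delta=k^{-4},\quad M=k^{200},\quad r=M^3,\quad R=M^9,\quad T=M^{10},\quad j=2010 .$$
Let $s$ be the least integer with $\sigma:=(1+\delta^2)^s\ge4k^2$. Then $\sigma\le5k^2$ and $s\le k^9$. Products and exponentials of vectors are taken coordinatewise.

*Step 1: two random walks.* Let $\mathcal C\subseteq\{\pm1\}^r$ be an explicit multiset of size $r^{O(1)}$ whose uniform element has $j$-wise independent uniform coordinates [Alon et al., 1986]. For $t\in[T]$ and $h\in[s]$, choose $c_{t,h}\in\mathcal C$ and $g_{t,h}\in\{\pm1\}^r$ uniformly and independently. Define $w,w'\in(\mathbb R_+^r)^T$ by their *blocks*
$$w_t=\prod_{h=1}^s(\mathbf 1+\delta c_{t,h}),\qquad w'_t=\prod_{h=1}^s(\mathbf 1+\delta g_{t,h}c_{t,h}).$$
The coordinates of $w'$ are independent, and those of $w_t$ are $j$-wise independent. Each is distributed as $X=\prod_h(1+\delta\varepsilon_h)$, with independent uniform signs $\varepsilon_h$. We have $\mathbb EX=1$ and $\mathbb EX^2=\sigma$. For integers $q\ge2$,
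$$\mathbb EX^q=\Big(\sum_b\binom q{2b}\delta^{2b}\Big)^s\le\sigma^{\binom q2},$$
because a set of size $2b$ is a union of $b$ disjoint pairs.

Call $v\in\mathbb R^r$ *admissible* if it is a possible value of $w_t$ and satisfies $\max_iv_i\le M$ and $\sum_iv_i\le2r$. Use the 14th moment of each coordinate and the 8th central moment of their sum. The probability that some block of $w$ is not admissible is then at most
$$Tr\,\sigma^{91}M^{-14}+O(T\sigma^{28}r^{-4})=o(1). \tag{5}$$

Put $\theta=\mathbb P[X\ge k]$. The Paley–Zygmund inequality for $X^2$ gives $\theta\ge\frac9{16}\sigma^{-4}\ge k^{-9}$. Let $A_t=\{i\mid w'_{t,i}\ge k\}$. With probability $1-o(1)$, for all $t$ and all admissible $v$,
$$\theta r/2\le|A_t|\le2\theta r,\qquad v(A_t)\le3\theta r. \tag{6}$$
Indeed, by Hoeffding's inequality each of these conditions fails with probability at most $2\exp(-2\theta^2r/M^2)\le2\exp(-k^{182})$. There are at most $|\mathcal C|^s\le\exp(k^{10})$ admissible vectors.

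*Step 2: the set $\mathcal Y$.* Index the coordinates of $y$ by $[T]\times[r]\times[T]$, so that $N=M^{23}$. Put
$$\bar y_{t,i}=\frac1M\sum_{l=1}^Ty_{t,i,l}\in[0,R].$$
Declare $y\in\mathcal Y$ if, for all but at most $2M$ blocks $t$, there is an admissible $v$ with $\bar y_t\le4(v+\mathbf 1)$. Admissible vectors exist by (5), and a circuit can guess and check them. This proves (i).

*Step 3: making polynomials affine in each block.* For a univariate polynomial $f$ of degree at most $k$, Markov's inequality bounds the coefficient of $x^b$ by $(2k^2/R)^b\max_{[0,R]}|f|$. By Hahn–Banach, that coefficient equals $\int f\,d\nu_b$ for a signed measure $\nu_b$ on $[0,R]$ of total variation at most $(2k^2/R)^b$. For a multi-index $\gamma\in\mathbb N^r$, the product measure $\nu_\gamma=\bigotimes_i\nu_{\gamma_i}$ extracts the coefficient of $x^\gamma$. Define a nonnegative measure on $[0,R]^r$ by
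$$\omega=\sum_{2\le|\gamma|\le k}(2M)^{|\gamma|}\,|\nu_\gamma| .$$
Its mass $\eta$ is at most $\sum_{b\ge2}(4Mrk^2/R)^b\le1/R$. For $a\in\mathbb R^r$ and a polynomial $f$ on $\mathbb R^r$ of degree at most $k$, put
$$\mathcal L_af=\frac{f(0)+\langle a,\nabla f(0)\rangle+\int f\,d\omega}{1+\eta}=\frac{f(a)+\int f\,d\omega_a}{1+\eta},\qquad \omega_a=\omega-\sum_{2\le|\gamma|\le k}a^\gamma\nu_\gamma .$$
The first expression shows that $\mathcal L_a$ is affine in $a$, that $\mathcal L_a1=1$, and that $\mathcal L_ax_i\ge a_i/2$ for $a\ge0$. For $a\in[0,2M]^r$, the measure $\omega_a$ is nonnegative. In that case $\mathcal L_a$ is the expectation over a random point of $[0,R]^r$ that equals $a$ with probability at least $1-1/R$.

For a multilinear polynomial $f(y)$ of degree at most $k$, let $\bar f(x)$ be obtained by substituting $y_{t,i,l}=x_{t,i}/R$. Let $f_0$ be the average of $f$ over the $D\le(N+1)^k$ strings of weight at most $k$. For $a=(a_1,\dots,a_T)$ define
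$$\tilde{\mathbb E}_af=\tfrac12(\mathcal L_{a_1}\otimes\dots\otimes\mathcal L_{a_T})\bar f+\tfrac12f_0,\qquad F(a)=\tilde{\mathbb E}_aB .$$
The map $F$ is affine in each block. Moreover $\tilde{\mathbb E}_a1=1$, and
$$\tilde{\mathbb E}_a\,y_{t,i,l}\ge a_{t,i}/(4R)\qquad\text{for }a\ge0. \tag{7}$$

We claim that
$$F(a)\in\Lambda^\circ\quad\text{if }0\le a_t\le2v_t\text{ for all }t,\text{ with all }v_t\text{ admissible.} \tag{8}$$
For such $a$ we have $2F(a)=\mathbb E\,B(y)+B_0$, where $y$ is sampled in two stages. First draw the blocks $x_t$ independently from the distributions representing $\mathcal L_{a_t}$. Then draw independent bits $y_{t,i,l}$ with means $x_{t,i}/R$.

By Chernoff's bound, more than $2M$ blocks have $x_t\ne a_t$ with probability at most $e^{-M/3}$. If $x_t=a_t$, then $\bar y_{t,i}>4(v_{t,i}+1)$ has probability at most $e^{-2M/3}$. So $\epsilon:=\mathbb P[y\notin\mathcal Y]\le e^{-M/4}$.

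By Möbius inversion, any value $B(y)$ on $\{0,1\}^N$ is a linear combination of the $D$ values at strings of weight at most $k$, with coefficients of absolute value at most $D$. Hence $B(y)+D^2B_0\in\Lambda$. Since $B_0\in\Lambda^\circ$ and $D^2\epsilon<1$, claim (8) follows from
$$2F(a)=\mathbb E\big[\mathbf 1_{y\in\mathcal Y}B(y)\big]+\mathbb E\big[\mathbf 1_{y\notin\mathcal Y}(B(y)+D^2B_0)\big]+(1-D^2\epsilon)B_0 .$$

*Step 4: replacing one walk by the other.* Condition on the $g_{t,h}$. Put $\delta'=\operatorname{artanh}\delta\le2\delta$ and
$$Y(x)=F\big((1-\delta^2)^{s/2}\exp(x)\big).$$
Let $\xi_{t,h}$ and $\xi'_{t,h}$ be the vectors $c_{t,h}$ and $g_{t,h}c_{t,h}$, placed in block $t$ and zero elsewhere. Then
$$Y\Big(\delta'\sum\xi_{t,h}\Big)=F(w),\qquad Y\Big(\delta'\sum\xi'_{t,h}\Big)=F(w').$$
The moments of $\xi_{t,h}$ and $\xi'_{t,h}$ agree up to order $j$. The set $\mathcal D$ of all their possible values has size $k^{O(1)}$, so we may take $\ell=2k$.

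Suppose that all blocks of $w$ are admissible. We check that $x=\delta'\sum\xi_{t,h}$ is regular. Given a word $\mathbf v$, let $I$ be the set of blocks that it involves. Let $u_t\in\{\pm1\}^r$ be the product of its letters in block $t$, with $u_t=\mathbf 1$ for $t\notin I$. For uniform signs $\varepsilon\in\{\pm1\}^T$, put $a_t^\varepsilon=w_t(\mathbf 1+\varepsilon_tu_t)$. Every monomial of $F$ contains at most one variable from each block, to the first power. Checking one monomial at a time gives
$$Y(x)\pm\partial_{\mathbf v}Y(x)=\mathbb E_\varepsilon\Big[\Big(1\pm\prod_{t\in I}\varepsilon_t\Big)F(a^\varepsilon)\Big].$$
By (8), this vector lies in $\Lambda$, and $Y(x)\in\Lambda^\circ$.

The error in Lemma 2 is $O(Ts\,(16/k)^{j+1})=o(1)$, since $Ts\le k^{2009}$. Together with (5), this gives $F(w')\in\Lambda$ with probability $1-o(1)$.

*Step 5: the gap.* Fix an outcome satisfying both (6) and $F(w')\in\Lambda$. Take $\tilde{\mathbb E}=\tilde{\mathbb E}_{w'}$ and $A=\{(t,i,l)\mid i\in A_t\}$. By (6) and (7),
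$$\sum_{(t,i,l)\in A}\tilde{\mathbb E}\,y_{t,i,l}\ \ge\ T\cdot\frac{\theta r}2\cdot T\cdot\frac k{4R}=\frac k8\,M\theta rT .$$
For $y\in\mathcal Y$, count ordinary and exceptional blocks separately:
$$y(A)\le M\big(T\cdot4\,(3\theta r+2\theta r)+2M\cdot R\cdot2\theta r\big)=24\,M\theta rT .$$
The ratio of the two bounds is $k/192$. □

### 3.3 Hiding the Witness

Next we encode a string $y\in\mathcal Y$ so that each bit $y_i$ can be certified by a local test. A reader of few positions should learn nothing beyond the bits $y_i$ whose certificates it touches. The construction combines the bivariate secret sharing of Ben-Or et al. [1988] with two published results.

**Bivariate testing** [Polishchuk and Spielman, 1994]. Let $E$ be a subset of a finite field with $|E|\ge10b$. For $l\in E$, let $r_l$ and $c_l$ be univariate polynomials of degree at most $b$. Suppose that $r_l(l')=c_{l'}(l)$ for more than 99% of the pairs $(l,l')\in E^2$. Then some polynomial $\hat F$ of degree at most $b$ in each variable satisfies $r_l(l')=\hat F(l,l')$ for more than 98% of the pairs. Consequently $r_l=\hat F(l,\cdot)$ for more than 97% of the $l$. Passing to an extension field gives the same statement for vectors of polynomials.

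**Proofs of proximity** [Ben-Sasson et al., 2006; Dinur, 2007]. Fix $\gamma>0$. From a circuit of size $s$ one can construct, in polynomial time, a nonadaptive verifier that uses $O(\log s)$ random bits and reads $O(1)$ bits of an input and of a proof of length $s^{O(1)}$. Every satisfying input has a proof that is always accepted. An input at relative distance at least $\gamma$ from all satisfying inputs is rejected with probability at least $1/2$, whatever the proof.

**Lemma 5.** *Let $\mathcal Y\subseteq\{0,1\}^N$ be nonempty and accepted by a nondeterministic circuit of size $s\ge N\ge2$. In time $s^{O(1)}$ one can construct a partition $[m]=P_0\cup P_1\cup\dots\cup P_N$ and tests $\tau_{i,a}:\{0,1\}^m\to\{0,1\}$, for $i\in[N]$ and $a\in\Omega$. Here $m,|\Omega|\le s^{O(1)}$, and $\tau_{i,a}$ reads $O(\log N)$ positions in $P_0\cup P_i$. There are random strings $Z(y)\in\{0,1\}^m$, for $y\in\mathcal Y$, such that:*

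*(a) $\tau_{i,a}(Z(y))=y_i$ always.*

*(b) For every $z\in\{0,1\}^m$ there is $y\in\mathcal Y$ with $\mathbb E_a\,\tau_{i,a}(z)\le y_i+1/N$ for all $i$.*

*(c) If $J\subseteq[m]$ and $|J|\le6N$, then the distribution of $Z(y)_J$ depends only on the bits $y_i$ with $J\cap P_i\ne\emptyset$.*

*Proof.* Let $t=12N$, and let $\mathbb F$ be a prime field with $20t<|\mathbb F|\le40t$. Write the circuit as a system of equations $E_b=0$ of degree at most two over $\mathbb F$, including equations that force all wire values to be 0 or 1. The first $N$ coordinates of the solutions form exactly $\mathcal Y$.

*Sharing.* Let $F(X)$ be a vector of polynomials of degree at most $2t$. To *share* it, choose uniformly a vector $\hat F(X,X')$ of degree at most $2t$ in each variable with $\hat F(X,0)=F(X)$. The share with index $l\in\mathbb F^*$ is
$$(r_l,c_l)=(\hat F(l,\cdot),\hat F(\cdot,l)).$$
For a set $H$ of at most $t$ indices, the joint distribution of the shares depends only on the values $F(l)$, $l\in H$. Indeed, if $F'$ has the same values there, then adding $(F'-F)(X)\prod_{l\in H}(1-X'/l)$ is a bijection between the choices for $F$ and those for $F'$, and it preserves these shares.

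Given $y$, fix a solution extending it. Let $W(X)$ be a uniform vector of polynomials of degree at most $t$ such that $W(0)$ is this solution. The *main table* shares $W$ together with the polynomials $U_b=E_b(W(X))/X$. Independently, *table $i$* shares $O_i=(W_i(X)-y_i)/X$.

*Checking.* The check $(i,l,l')$ reads shares $l$ and $l'$ of the main table and of table $i$. It verifies $r_l(l')=c_{l'}(l)$ in both tables. Using the values $r_l(0)$, it also verifies
$$E_b(W(l))=l\,U_b(l)\ \text{ for all }b,\qquad W_i(l)-1=l\,O_i(l). \tag{9}$$
If $y_i=1$, honest tables pass all these checks.

For arbitrary tables, call $i$ *convincing* if its check passes for more than 99% of the pairs $(l,l')$. In that case, bivariate testing decodes both tables to polynomials. The decoding of the main table does not depend on $i$, since two candidates agree on more than $2t$ rows. The decoded polynomials satisfy (9) for more than 93% of the $l$. Both sides have degree at most $4t$, so (9) holds identically. Setting $l=0$ shows that $W(0)$ is a solution with $W_i(0)=1$. Thus a single $y\in\mathcal Y$ has $y_i=1$ for all convincing $i$.

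*Passing to bits.* Pad all shares to a common length, and encode each with an explicit binary linear code of constant relative distance $\Delta$. The part $P_0$ holds the encoded main table. The part $P_i$ holds the encoded table $i$, a flag equal to $y_i$, and one proof of proximity for each pair $(l,l')$. This proof asserts that the four strings read by check $(i,l,l')$ encode shares that pass it. It is a fixed function of those four strings if $y_i=1$, and is all zeros if $y_i=0$. This defines $Z(y)$.

The basic test for $i$ requires the flag to be 1, picks $(l,l')$ at random, and runs the proximity verifier with $\gamma=\Delta/8$. Given an arbitrary $z$, decode each share to a nearest codeword. If a decoded check fails, then its four strings are $\gamma$-far from satisfying the assertion. So if $i$ is not convincing, the basic test rejects with probability at least $1/200$.

Repeat the basic test along an expander walk of length $O(\log N)$ [Ajtai et al., 1987]. This lowers the acceptance probability to $1/N$ using $O(\log s)$ random bits. Let $\Omega$ be the set of walks. Properties (a) and (b) follow.

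For (c), any $6N$ positions involve at most $12N=t$ share indices $l$. At these indices the vectors $W(l)$ are independent and uniform. They determine the values $U_b(l)$, and together with $y_i$ they determine $O_i(l)$. The sharing property now gives (c). □

### 3.4 Hyperbolic Inapproximability of Stable Set

*Proof of Theorem 1.* Take $\mathcal Y$ from Theorem 4 and apply Lemma 5. From here on, write the strings $z$ and $Z(y)$ with entries $\pm1$.

*The graph.* Put $g=64N^2$. For each position $u\in P_0$, introduce two sign variables $x_{u,b}$, where $b\in\{1,2\}$. For each $u\in P_i$ with $i\ge1$, introduce $2g$ sign variables $x_{u,b,h}$, where $h\in[g]$.

A *key* $\kappa$ consists of a choice $b_u\in\{1,2\}$ and a sign $\varepsilon_u$ for every position $u$, and a choice $h_i\in[g]$ for every $i\ge1$. It selects one variable $\kappa(u)$ for each position, namely $(u,b_u)$ if $u\in P_0$ and $(u,b_u,h_i)$ if $u\in P_i$. It turns an assignment $x$ into the string $z_\kappa(x)$ with entries $\varepsilon_ux_{\kappa(u)}$.

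The vertices of $G$ are the triples $(i,a,\phi)$, where $\phi$ assigns signs to the variables that some key selects for the positions read by $\tau_{i,a}$. Two vertices are adjacent if their partial assignments conflict. The graph has at most $N|\Omega|\,g\,4^{O(\log N)}=k^{O(1)}$ vertices and is constructible in time $k^{O(1)}$.

The vertices consistent with an assignment $x$ form a stable set $S_x$, and every stable set is contained in some $S_x$. Let $W_{\kappa,i}$ consist of the vertices $(i,a,\phi)$ whose variables are those selected by $\kappa$ and whose assignment makes $\tau_{i,a}\circ z_\kappa$ accept. Then
$$|S_x\cap W_{\kappa,i}|=|\Omega|\cdot\mathbb E_a\,\tau_{i,a}(z_\kappa(x)). \tag{10}$$
The set $\mathcal Y$ contains the unit vectors. So Lemma 5(b) gives, for every nonempty $A\subseteq[N]$,
$$\alpha\Big(G\Big[\bigcup_{i\in A}W_{\kappa,i}\Big]\Big)\le|\Omega|\Big(\max_{y\in\mathcal Y}y(A)+1\Big)\le2|\Omega|\max_{y\in\mathcal Y}y(A). \tag{11}$$

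*From a formulation to a polynomial.* Consider a $\rho$-approximate formulation $(L,\pi)$ for $G$ over a hyperbolicity cone $\Lambda$ of degree $d\le2^k$. Choose $\beta_x\in\Lambda\cap L$ projecting to the incidence vector of $S_x$, and apply Lemma 3. Expand $x\mapsto\beta_x$ in its Fourier series, with coefficients $\hat\beta$. For uniform $x$, define
$$f_\kappa(z):=\mathbb E[\beta_x\mid z_\kappa(x)=z]=\sum_{J\subseteq[m]}\hat\beta(\kappa(J))\prod_{u\in J}\varepsilon_uz_u\ \in\Lambda\cap L .$$

Let $I(J)=\{i\ge1\mid J\cap P_i\ne\emptyset\}$. For a uniform key, $\kappa(J)$ is uniform over $2^{|J|}g^{|I(J)|}$ sets of variables, and different $J$ give disjoint collections of sets. Write $f_\kappa^{\mathcal J}$ for the part of the sum over a family $\mathcal J$. Averaging over the signs $\varepsilon_u$ and using Parseval's identity, we obtain for every fixed $z$
$$\mathbb E_\kappa\|f_\kappa^{\mathcal J}(z)\|_2^2\le d^2\max_{J\in\mathcal J}2^{-|J|}g^{-|I(J)|}. \tag{12}$$

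For $y\in\mathcal Y$, decompose
$$\mathbb E\,f_\kappa(Z(y))=H_\kappa(y)+\sum_{I\subseteq[N]}B_{\kappa,I}(y).$$
Here $H_\kappa$ collects the terms with $|J|>6N$, and $B_{\kappa,I}$ collects those with $|J|\le6N$ and $I(J)=I$. By Lemma 5(c), $B_{\kappa,I}(y)$ depends only on $y_I$. The distribution of $Z(y)$ does not depend on $\kappa$, so (12) gives
$$\mathbb E_\kappa\Big[\max_{y\in\mathcal Y}\|H_\kappa(y)\|_2+\sum_{|I|>k}\max_{y\in\mathcal Y}\|B_{\kappa,I}(y)\|_2\Big]\le d\,2^N2^{-3N}+d\sum_{b>k}\Big(\frac{2N}{\sqrt g}\Big)^b<1 .$$
Fix a key for which the bracket is less than 1, and put
$$B(y)=\tfrac12\Big(e_0+\sum_{|I|\le k}B_{\kappa,I}(y)\Big).$$
Each summand depends on at most $k$ bits, so $B$ is a multilinear polynomial map of degree at most $k$. On $\mathcal Y$, the vector $2B(y)$ differs from $e_0+\mathbb E f_\kappa(Z(y))$ by less than 1 in $\|\cdot\|_2$. Lemma 3 therefore gives $B(\mathcal Y)\subseteq\Lambda^\circ$. Also $B$ takes values in $L$, because the nonconstant Fourier coefficients of $\beta$ are parallel to $L$.

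*The objective.* Define linear forms $\mu_i(\beta)=\pi(\beta)(W_{\kappa,i})/|\Omega|$. By (10), $\mu_i(f_\kappa(z))=\mathbb E_a\tau_{i,a}(z)$. This function has Fourier terms only for sets $J\subseteq P_0\cup P_i$ of size $O(\log N)$. Hence $\mu_i$ annihilates every term that was discarded. By Lemma 5(a),
$$\mu_i(B(y))=\tfrac12\big(\mu_i(e_0)+y_i\big)\qquad(y\in\mathcal Y).$$
This is an identity of polynomials, since $\mathcal Y$ contains all strings of weight at most $k$. Also $\mu_i(e_0)\ge0$.

Now take $A$ and $\tilde{\mathbb E}$ from Theorem 4(ii). The point $\tilde{\mathbb E}B$ lies in $\Lambda\cap L$, so its projection lies in $\rho\,Q(G)$. By (11),
$$\frac k{384}\max_{y\in\mathcal Y}y(A)\le\sum_{i\in A}\mu_i(\tilde{\mathbb E}B)\le2\rho\max_{y\in\mathcal Y}y(A).$$
Thus $\rho\ge k/768$ whenever $d\le2^k$.

Finally, choose an integer $C$ such that $G$ has at most $k^C$ vertices. Given $n$, take $k=\lfloor n^{1/C}\rfloor$ and add isolated vertices to obtain $G_n$. A formulation for $G_n$ projects to one for $G$, so the theorem holds with $c=1/(2C)$. □

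## 4 The Universal Problem, Norms, and Further Cones

In this section, $c$ is the constant of Theorem 1, $c'=c/3$, and $n$ is sufficiently large.

A $\rho$-approximate relaxation of the *universal stable set problem* is a set $K$ of symmetric $n\times n$ matrices that contains $bb^\top$ for all $b\in\{0,1\}^n$ and satisfies
$$\sum_{v\in V(H)}X_{vv}-2\sum_{uv\in E(H)}X_{uv}\le\rho\,\alpha(H)\qquad(X\in K).$$
As in Braun et al. [2015], $H$ ranges over all graphs with $V(H)\subseteq[n]$.

**Corollary 6.** *(i) Every hyperbolic extended formulation of an $n^c$-approximate relaxation of the universal stable set problem has degree at least $2^{n^c}-n$.*

*(ii) There is a norm on $\mathbb R^n$, with unit ball $U$, such that every hyperbolic extended formulation of a set $K$ with $U\subseteq K\subseteq n^cU$ has degree at least $2^{n^c}-n$.*

*Proof.* For (i), impose $X_{uv}=0$ on the edges of $G_n$ and $X_{vv}\ge0$ on its vertices, and project to the diagonal. For (ii), take $U=\{x\mid(|x_v|)_v\in\mathrm{STAB}(G_n)\}$ and intersect $K$ with $\mathbb R^n_+$. In both cases the degree grows by at most $n$, and Theorem 1 applies. □

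The next statement covers, for example, formulations that combine hyperbolic constraints with exponential and power cones.

**Corollary 7.** *The graph $G_n$ has no $n^{c'}$-approximate extended formulation over $\Lambda\times C_1\times\dots\times C_q$, where $\Lambda$ is a hyperbolicity cone of degree at most $2^{n^{c'}}$, $q\le2^{n^{c'}}$, and the $C_i$ are convex cones of dimension at most $n^{c'}$.*

*Proof.* Suppose that there is one. Put $a=\lfloor n^{c'}\rfloor$ and $\eta=1/(aq)$. Choose a preimage $\beta_S$ of each stable set $S$. For each $i$, select among the components $\beta_{S,i}\in C_i$ a basis $(u_{i,l})_l$ of their span with maximum volume. Every $\beta_{S,i}$ has coordinates in $[-1,1]$ in this basis.

Let $\bar\beta$ be the average of the at most $aq$ preimages that supplied the basis vectors. Then $\bar\beta_i=z_i+\eta\sum_lu_{i,l}$ for some $z_i\in C_i$. Round the coordinates of every $\beta_{S,i}$ up to multiples of $\eta$. This gives at most $(2aq+1)^a$ points of $C_i$. Together with $z_i$ and the $u_{i,l}$, they generate a cone $C_i'\subseteq C_i$ containing all $\beta_{S,i}+\bar\beta_i$.

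Replace each $C_i$ by $C'_i$, using one nonnegative variable per generator, and let $K'$ be the new projection. The set $\{x\mid0\le x\le2x'\text{ for some }x'\in K'\}$ lies between $\mathrm{STAB}(G_n)$ and $2n^{c'}Q(G_n)$. It has a hyperbolic formulation of degree $2^{O(n^{2c'})}$, contradicting Theorem 1. □

## 5 Open Questions

### 5.1 Constraint satisfaction

**Question 8.** *Can hyperbolic formulations of polynomial degree approximate Max-Cut or Max-3SAT within every fixed factor greater than 1?*

The proof above does not decide this. In Step 3 of Theorem 4, the range $R$ of a coordinate is polynomially larger than its typical value. The resulting gap is large as a ratio, but small as a fraction of the total weight.

### 5.2 Exponents and other cones

**Question 9.** *Does Corollary 6(i) extend to a superpolynomial degree bound at factor $n^{1-\varepsilon}$, as it does for linear programs?*

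**Question 10.** *Hyperbolicity enters only through Section 2 and Section 3.1. Which other cones satisfy analogues of these statements? Does Theorem 1 hold for duals of hyperbolicity cones?*
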